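\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\avg}{avg}
\title{Quasi-Polynomial Sample Complexity for Multi-Task\\ Reinforcement Learning with Hidden Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $N$ episodic Markov Decision Processes (MDPs) that share a transition kernel but have different rewards. Each episode takes place in one of them, drawn at random and never revealed. The goal is to learn a history-dependent policy that maximizes the average return. This model is known as the reward-mixing MDP. Without further assumptions, the known sample complexity bounds are exponential in $\min\{N,H\}$, where $H$ is the horizon, and it has been open whether this is necessary. We show that it is not. Our algorithm, \texttt{SpliceRL}, finds an $\epsilon$-optimal policy from a number of episodes that is quasi-polynomial in all problem parameters and in $1/\epsilon$. It needs no separation, rank, or reachability condition. A quasi-polynomial number of episodes is also necessary, even at constant accuracy. The shared kernel is essential, since the problem is exponentially hard without it.
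\end{abstract}

\section{Introduction}
In many applications of reinforcement learning (RL), a single policy must serve a population of agents with different objectives. Zhu, Heath, and Mitra~\cite{zhu} studied this problem for agents whose MDPs differ only in their rewards. They observed that a policy which ignores past rewards visits states in the same way in every task. The average objective is therefore the value of one ``average MDP,'' and this leads to fast rates for federated policy gradient. A policy that reads its rewards can do better, because the rewards indicate which task it is serving. Learning the best such policy from episodes without task labels is the \emph{reward-mixing MDP} problem~\cite{kwon2,kwon3}. The best known bound for it grows exponentially with the number of tasks. In this paper, \emph{we use the averaging idea to show that quasi-polynomially many episodes suffice.}

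\textbf{Our model.} There are $N$ tasks with $S$ states, $A$ actions, $Z$ possible reward values, and horizon $H$. They have a common transition kernel and arbitrary reward distributions. Agents arrive one at a time, each with a hidden random task. An agent plays one episode with a policy chosen by a server, reports its trajectory, and leaves. Our \textbf{contributions} are the following.

$\bullet$ \textbf{New algorithm.} \texttt{SpliceRL} keeps a library of policies that it has tried. It explores by joining pieces of them, after making each piece blind to rewards.

$\bullet$ \textbf{Key structural result.} We extend the averaging principle of~\cite{zhu} from values to reward sequences (Proposition~\ref{prop:key}). The path of any adaptive policy can be imitated without looking at rewards. Along such a path, the rewards follow the average of the tasks' laws with the original weights.

$\bullet$ \textbf{Quasi-polynomial sample complexity.} We prove that $\exp(\mathrm{polylog}(NSAHZ/\epsilon))$ episodes suffice (Theorem~\ref{thm:main}). A parity construction shows that $A^{\Omega(\log N)}$ episodes are necessary (Theorem~\ref{thm:lower}).

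\textbf{Discussion of Related Work.} Kwon, Efroni, Caramanis, and Mannor treated two equally likely tasks in~\cite{kwon2}. For general $N$, they proved in~\cite{kwon3} the bound
\begin{equation}\label{eq:old}
\tilde O\big(\epsilon^{-2}(SA\cdot\mathrm{poly}(H,Z))^{\min\{2N-1,H\}}\big),
\end{equation}
which is the best that we know of. They obtained an exponent $O(\log N)$ when the reward probabilities lie on a fixed grid. They also proved a lower bound $(SA)^{\Omega(\sqrt N)}/\epsilon^2$, using a construction of~\cite{chenmoitra} in which $\epsilon$ is exponentially small in a power of $N$. This left open whether the problem is exponentially hard at inverse-polynomial accuracy. If the kernels may differ, then $\Omega(A^N)$ episodes are necessary~\cite{kwon1}, and an exponent $O(N)$ is achievable~\cite{kwon4}. Better bounds are known for separated tasks~\cite{separated}.

Exploration by concatenating earlier policies appears in~\cite{kwon4}, with order $N$ pieces. We need only polylogarithmically many. Our analysis also borrows from other areas. Treating near and far components separately comes from noisy population recovery~\cite{lovett,dst}, and analytic continuation was used for lossy population recovery in~\cite{moitra}. Lemma~\ref{lem:local} combines random isolation~\cite{vv,abfr} with halving arguments like those in~\cite{wy,indyk}.

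\section{Problem Formulation}
\textbf{RL setting.} A model $\theta=(P,(w_i,R_i)_{i\in[N]})$ consists of a kernel $P(s'|s,a)$, a probability vector $w$, and reward laws $R_i(\cdot|s,a)$ on a known set of $Z$ values in $[0,1]$. An episode begins by drawing a hidden task $i\sim w$. The initial state $s_1$ is fixed; a random one can be modeled by an extra step. At time $t\in[H]$, the policy chooses $a_t$, possibly at random, from all previous observations. Then $r_t\sim R_i(\cdot|s_t,a_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$ are drawn independently.

We call $x=(s_1,a_1,\ldots,a_H,s_{H+1})$ the \emph{path}, and $(x,r)$ the \emph{trajectory}. Its law under a policy $\pi$ is
\begin{equation}\label{eq:law}
\begin{aligned}
Q^\pi_\theta(x,r)&=\mu_\theta(r|x)\prod_{t=1}^H\pi(a_t|s_{\le t},a_{<t},r_{<t})P(s_{t+1}|s_t,a_t),\\
\mu_\theta(r|x)&=\sum_{i=1}^N w_i\prod_{t=1}^H R_i(r_t|s_t,a_t).
\end{aligned}
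\end{equation}
A policy is \emph{reward-blind} if its choices do not depend on past rewards. We write $\norm{\cdot}$ for the $\ell_1$ norm.

\textbf{Goal.} The server knows $N,S,A,H,Z$, but not $\theta$. Given $\epsilon,\delta\in(0,1)$, it must output, with probability at least $1-\delta$, a policy whose expected total reward is within $\epsilon$ of the optimum. We count episodes and place no limit on computation. There are three obstacles.

$\bullet$ \textbf{Effect of non-identifiability.} A state may be visited only once per episode. The individual tasks then need not be recoverable, even from unlimited data.

$\bullet$ \textbf{Effect of weak signals.} Information about the task may be spread over many steps. Two models can then agree on all reward moments of order up to $2N-2$ and still have very different trajectory laws.

$\bullet$ \textbf{Effect of incompatible paths.} Different pairs of tasks may be distinguished by different paths, and an episode can follow only one.

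\textbf{Desiderata.} We want a quasi-polynomial family of policies such that any model that predicts them accurately also predicts every other policy. The family has to be found from data.

\section{Learning by Splicing}
Let $\ell_0$ be a sufficiently large universal constant, and let $\ell\ge\ell_0$ be the least integer with $2^\ell\ge(2NSAHZ/(\epsilon\delta))^{10}$. Set
\begin{equation}\label{eq:par}
u=2\ell^{450},\qquad \eta=e^{-u\ell^3},\qquad p=e^{-\ell^2},\qquad D=18\ell^{10}u.
\end{equation}
Algorithm~\ref{alg} has two components.

\textbf{Estimating one policy.} Given a finite family $\mathcal F$ of laws and $n$ samples from $Q$, the minimum-distance estimate $\hat Q\in\mathcal F$ satisfies
\[
\norm{\hat Q-Q}\le3\min_{Q'\in\mathcal F}\norm{Q'-Q}+O\Big(\sqrt{\log(|\mathcal F|/\eta)/n}\Big)
\]
with probability at least $1-\eta$~\cite[Chapter 6]{dl}. The routine $\texttt{Est}(\pi)$ applies this to $\lceil\eta^{-3}\rceil$ fresh episodes of $\pi$. Its family consists of the laws $Q^\pi_{\theta'}$ for models whose probabilities are multiples of $1/\lceil\eta^{-2}\rceil$. Rounding changes a trajectory law by at most $(N+HS+HZ)\eta^2$, and $\log|\mathcal F|=O(2^\ell\log(1/\eta))$. Hence $\texttt{Est}(\pi)$ is within $\eta$ of $Q^\pi_\theta$ with probability at least $1-\eta$.

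\textbf{Imitation and splicing.} Given a trajectory law $\hat Q$, its \emph{imitation from time $t$} is the following reward-blind rule. At each time $t'\ge t$, draw $a_{t'}$ from its conditional law under $\hat Q$ given $(s_t,a_t,\ldots,s_{t'})$. If that event has probability zero, act uniformly.

A \emph{library} $\cL$ is a list of trajectory laws. A \emph{spliced policy} divides $[H]$ into at most $5u$ intervals. On each interval it imitates one member of $\cL$ from the start of that interval.

\begin{algorithm}[t]
\caption{\texttt{SpliceRL}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\epsilon,\delta$. Set $\cL=\emptyset$.
\For{rounds $0,1,\ldots,2^\ell$}
\State Compute $\hat Q^\sigma=\texttt{Est}(\sigma)$ for every spliced policy $\sigma$.
\State Let $\cC$ contain the models $\theta'$ with $\norm{Q^\sigma_{\theta'}-\hat Q^\sigma}\le\eta$ for every such $\sigma$.
\If{$\norm{Q^\pi_{\theta_1}-Q^\pi_{\theta_2}}>\epsilon/(2H)$ for some $\theta_1,\theta_2\in\cC$ and some policy $\pi$}
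\State Add $\texttt{Est}(\pi)$ to $\cL$, for one such $\pi$.
\Else
\State \Return an optimal policy of a model in $\cC$ (any policy if $\cC=\emptyset$).
\EndIf
\EndFor
\State \Return any policy.
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{A key structural result}
Splicing is useful only if we know what a spliced policy observes. If the kernels differed, reaching a state would itself change the odds of the tasks. As in~\cite[Proposition 1]{zhu}, a common kernel rules this out.

\begin{proposition}\label{prop:key}
(a) If $\sigma$ is reward-blind, then the rewards have law $\mu_\theta(\cdot|x)$ given the path $x$. For every model $\theta'$,
\[
\E_{x\sim Q^\sigma_\theta}\norm{\mu_\theta(\cdot|x)-\mu_{\theta'}(\cdot|x)}\le2\norm{Q^\sigma_\theta-Q^\sigma_{\theta'}}.
\]
(b) Let $\pi$ be any policy and let $\norm{\hat Q-Q^\pi_\theta}\le\eta$. Draw $s_t$ according to $Q^\pi_\theta$ and run the imitation of $\hat Q$ from time $t$. The law of the path from time $t$ onward is within $2H\eta$ of its law under $Q^\pi_\theta$.
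\end{proposition}
\begin{proof}
For two laws $Q,Q'$ of a pair $(U,V)$, the triangle inequality gives
\begin{equation}\label{eq:cond}
\E_{U\sim Q}\norm{Q(\cdot|U)-Q'(\cdot|U)}\le2\norm{Q-Q'}.
\end{equation}
\textbf{Step 1.} For a reward-blind policy, the factor multiplying $\mu_\theta$ in~\eqref{eq:law} does not depend on $r$. This identifies the conditional law, and~\eqref{eq:cond} gives (a).

\textbf{Step 2.} Under $Q^\pi_\theta$, the next state has law $P(\cdot|s,a)$ given the task and the whole history. It therefore has this law given only the path since time $t$. Thus the imitation of $Q^\pi_\theta$ reproduces the path law exactly. Replace its action rules by those of $\hat Q$, starting with the last. By~\eqref{eq:cond}, each replacement costs at most $2\eta$.
\end{proof}

\subsection{Main sample complexity results}
Given a path and a set $K$ of times, define
\[
d_K^2(i,j)=\frac12\sum_{t\in K}\sum_r\Big(\sqrt{R_i(r|s_t,a_t)}-\sqrt{R_j(r|s_t,a_t)}\Big)^2 .
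\]
Then $d_K$ is a pseudometric on tasks, and each time contributes at most $1$ to $d_K^2$.

A \emph{type} consists of times $1\le t<t'\le H+1$, states $s,s'$, and a label. The label is either an action $a$ or a pair $(g,g')$ of tasks of the true model. A path \emph{realizes} the type if $s_t=s$, $s_{t'}=s'$, and, according to the label, $a_t=a$ or $d^2_{[t,t')}(g,g')\ge D$. There are at most $2^\ell$ types.

A type is \emph{covered} if the imitation of some member of $\cL$, started in state $s$ at time $t$, realizes it with probability at least $p/2$. Types are used only in the analysis. Our first result explains the progress made in each round.

\begin{theorem}\label{thm:round}
Suppose that $\norm{Q^\sigma_\theta-Q^\sigma_{\theta'}}\le2\eta$ for every spliced policy $\sigma$. Let $\pi$ be a policy such that every type of $Q^\pi_\theta$-probability at least $p$ is covered. Then $\norm{Q^\pi_\theta-Q^\pi_{\theta'}}\le\epsilon/(4H)$.
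\end{theorem}

The proof is in Section~\ref{sec:analysis}. The main result follows by counting types.

\begin{theorem}\label{thm:main}
(\textbf{Quasi-polynomial sample complexity}) There is a universal constant $C$ such that, for every reward-mixing MDP, \texttt{SpliceRL} uses at most
\[
\exp\Big(O\Big(\log^{C}\frac{2NSAHZ}{\epsilon\delta}\Big)\Big)
\]
episodes and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
There are $e^{O(u\ell)}$ calls to \texttt{Est}. They use at most $\eta^{-4}$ episodes in total, and all succeed with probability at least $1-\delta$. On this event, $\theta\in\cC$ in every round, and every $\theta'\in\cC$ meets the first hypothesis of Theorem~\ref{thm:round}.

Suppose that $\pi$ is selected in line 5. One of $Q^\pi_{\theta_1},Q^\pi_{\theta_2}$ is farther than $\epsilon/(4H)$ from $Q^\pi_\theta$. So some uncovered type has probability at least $p$ under $Q^\pi_\theta$. Since $p-2H\eta\ge p/2$, Proposition~\ref{prop:key}(b) shows that line 6 covers it. This can happen at most $2^\ell$ times, so the algorithm stops in line 8. The selected model predicts the value of every policy to within $\epsilon/2$, and its optimal policy is therefore $\epsilon$-optimal.
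\end{proof}

\textbf{Discussion.} Let $S,A,H,Z,1/\epsilon,1/\delta$ be polynomial in $N$, with $H\ge N$. Then~\eqref{eq:old} is $N^{\Theta(N)}$, while Theorem~\ref{thm:main} gives $N^{\mathrm{polylog}\,N}$. Together with~\cite{kwon1}, this shows that hidden rewards are exponentially easier to learn than hidden dynamics.

The improvement is asymptotic. Our proof gives $C=453$, which we have not optimized, and~\eqref{eq:old} remains better for fixed $N$. The next result adapts the familiar parity construction (compare~\cite{chenmoitra,kwon3}). Taking $A=N$ in it shows that $C$ cannot be smaller than $2$.

\begin{theorem}\label{thm:lower}
Let $H,A\ge2$, $N=2^{H-1}$, $S=H+1$, and $Z=2$. An algorithm that returns a $1/8$-optimal policy with probability at least $1/2$ on every model needs at least $\frac12A^{1+\log_2N}-4$ episodes.
\end{theorem}
\begin{proof}
The states form a deterministic chain. The task is a uniform vector in $\{\pm1\}^H$ whose entries have product $1$. Fix $a^*\in[A]^H$ and put $\xi_t=2r_t-1$. If $a_t=a_t^*$, then $\xi_t$ is the $t$-th entry of the task. Otherwise it is a fair sign.

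Let $\Prob_0$ refer to the model in which all signs are fair. The likelihood ratio of an episode with respect to $\Prob_0$ is $1+\mathbf 1\{a=a^*\}\prod_t\xi_t$. Since the actions do not depend on $\xi_H$, the value of $\pi$ is
\[
\frac H2+\frac12\E_0^\pi\Big[\mathbf 1\{a=a^*\}\prod_{t<H}\xi_t\Big].
\]
Following $a^*$, and deviating at the last step exactly when the product is negative, earns $H/2+1/4$. A $1/8$-optimal policy must thus have $\Prob_0^\pi(a=a^*)\ge1/4$. For a given $\pi$, this holds for at most four sequences $a^*$. Runs that never play $a^*$ have the same probability as under $\Prob_0$. Averaging over $a^*$, an algorithm with $T$ episodes succeeds with probability at most $(T+4)/A^H$.
\end{proof}

\section{Analysis}\label{sec:analysis}
We now prove Theorem~\ref{thm:round}. All implicit constants are universal, and we use $\ell\ge\ell_0$ without comment. A quantity is \emph{negligible} if it is at most $e^{-\Omega(\ell^2)}$. It remains so after taking a square root or multiplying by $e^{O(\ell)}$. We need two standard facts.
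\begin{itemize}
\item By Cauchy's estimate, if $f_{\le k}$ is the part of a polynomial $f$ of degree at most $k$, then
\begin{equation}\label{eq:cauchy}
\max_{|z|\le\rho}|f(z)-f_{\le k}(z)|\le2^{-k}\avg_{|z|=2\rho}|f(z)|.
\end{equation}
\item By Bernstein's inequality, independent variables with $|X_t|\le1$ and $\sum_t\E X_t^2\le v$ satisfy
\begin{equation}\label{eq:bern}
\Big(\E\Big|\sum_t(X_t-\E X_t)\Big|^k\Big)^{1/k}=O(\sqrt{kv}+k).
\end{equation}
\end{itemize}

\textbf{Anchoring.} Let $\Gamma$ be the disjoint union of the \emph{true} tasks, those of $\theta$, and the \emph{candidate} tasks, those of $\theta'$. Put $c_i=w_i$ for true tasks and $c_i=-w_i'$ for candidate tasks. Fix a true task $g_0$ with $w_{g_0}\ge2^{-\ell}$, called the anchor. Draw $(x,r)$ by running $\pi$ in task $g_0$, and define
\[
L_{i,t}=\frac{R_i(r_t|s_t,a_t)}{R_{g_0}(r_t|s_t,a_t)},\qquad Y_i(K,z)=\prod_{t\in K}\big(1+z(L_{i,t}-1)\big).
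\]
Write $Y_i(K)=Y_i(K,1)$ and $F(K)=\sum_{i\in\Gamma}c_iY_i(K)$. Then $F([H])$ is $\mu_\theta(r|x)-\mu_{\theta'}(r|x)$ divided by the anchor's likelihood. We want to show that it is usually small.

\textbf{Thinning.} Bisect $[H]$ recursively. This gives a binary tree of intervals with at most $\ell$ levels. Mark each node with probability $\alpha$, and give each mark a uniform color from $[\ell^6]$. All these choices are independent of each other and of $(x,r)$.

A node is \emph{visited} if no proper ancestor is marked. The visited marked nodes are disjoint, and we call them \emph{windows}. Let $K$ be the set of times outside all windows. We write $\E_K$ and $\Prob_K$ for averages over the marks with $(x,r)$ fixed.

Suppose that $\lambda\ge1$ and that exactly $V$ visited nodes $I$ have $d_I^2(i,j)\ge\lambda$. Then
\begin{equation}\label{eq:count}
d_K^2(i,j)\le(2V+1)\lambda.
\end{equation}
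Indeed, a time in $K$ is either a leaf among these $V$ nodes, or lies in a maximal node with $d_I^2(i,j)<\lambda$. Such a maximal node is the root or a child of one of the $V$ nodes.

\textbf{Sketch of proof.} Splicing lets us compare the two models on any few steps of $x$. This controls the low-order Taylor coefficients of $\sum_ic_iY_i(K,z)$. The first lemma lets us pass from these coefficients to $z=1$, provided that all tasks involved are near the anchor. Let $\mathcal W=\{z:0<\re z\le21/20,\ |\im z|\le(\re z)/5\}$.

\begin{lemma}\label{lem:ratio}
For every fixed $K\subseteq[H]$ and $i\in\Gamma$:
\begin{itemize}
\item[(i)] $\E\big[Y_i(K)^{1/2}e^{d_K^2(i,g_0)}\big]\le1$;
\item[(ii)] $\E\big[|Y_i(K,z)|e^{-26|z|d_K^2(i,g_0)}\big]\le1$ for $|z|\le2$;
\item[(iii)] $\E|Y_i(K,z)|^{1/2}\le1$ for $z\in\mathcal W$.
\end{itemize}
\end{lemma}

To remove the far tasks, we run tests from the library inside the windows. There may be $N^2$ pairs to separate, and only polylogarithmically many tests fit into a spliced policy. The next lemma overcomes this with signed combinations.

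It concerns an abstract set $\Gamma$ with $|\Gamma|<2^\ell$. Each of the $\ell^6$ colors has a list of at most $2^\ell$ \emph{coordinates} $y:\Gamma\to\mathbb R$, which come in pairs $\pm y$. For every coordinate $y$ and $\beta\in\mathbb R$, we are given a \emph{cutoff} $\chi_{y,\beta}:\Gamma\to[0,1]$. It equals $0$ where $y\le\beta$ and $1$ where $y\ge\beta+1$.

A \emph{monomial} is a possibly empty product of cutoffs of distinct colors. A function has \emph{cost} at most $W$ if it is a linear combination of monomials whose coefficients have absolute sum at most $W$. Two points are \emph{$q$-close in a color} if each coordinate of that color differs on them by at most $q$. They are \emph{$q$-close} if this holds in all but at most $q$ colors. Closeness parameters add along chains of points.

\begin{lemma}\label{lem:local}
Let $W=e^{\ell^9}$.
\begin{itemize}
\item[(a)] The constant $1$ is a sum of functions, called cells, of total cost at most $W$. Any two points in the support of a cell are $5\ell$-close in at least $\ell^5/2$ colors.
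\item[(b)] For each $i\in\Gamma$ there is $\phi_i\ge0$ of cost at most $W$, with $\phi_i(i)\ge1$. Every point in its support is $101\ell^4$-close to $i$.
\end{itemize}
\end{lemma}

The library is only guaranteed to separate true tasks. Part (b) will show that each candidate task of appreciable weight stays near a true one. We then obtain the desired bound on the thinned trajectory.

\begin{lemma}\label{lem:thin}
Under the hypotheses of Theorem~\ref{thm:round}, $\Prob(|F(K)|>e^{-\ell^2})$ is negligible, uniformly in $\alpha\in[\ell^{-17},\ell^{-5}]$.
\end{lemma}

Discarding the rewards in the windows introduces a bias. We cancel it by Richardson extrapolation to $\alpha=0$.

\begin{lemma}\label{lem:debias}
The conclusion of Lemma~\ref{lem:thin} implies $\Prob(|F([H])|>2^{-\ell})\le2^{-\ell}$.
\end{lemma}

\begin{proof}(\textbf{Proof of Lemma~\ref{lem:ratio}})
Condition on the history through $a_t$. Put $L=L_{i,t}$, $v=L-1$, and $h^2=d^2_{\{t\}}(i,g_0)$. Then
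\[
\E\sqrt L=1-h^2,\qquad\E(\sqrt L-1)^2\le2h^2,\qquad-2h^2\le\E v\le0.
\]
By the tower property, it suffices to prove each claim for one step. The first identity gives (i).

For (ii), use $|1+\zeta|\le1+\re\zeta+\min\{|\zeta|^2/2,2|\zeta|\}$ and $\min\{v^2,|v|\}\le6(\sqrt L-1)^2$. For $|z|\le2$, these give $\E|1+zv|\le1+26|z|h^2$.

For (iii), put $b=v\re z\ge-21/20$. Expanding,
\[
(1+b/2)^4-|1+zv|^2=v^2\Big[(\re z)^2\Big(\frac{1+b}2+\frac{b^2}{16}\Big)-(\im z)^2\Big]\ge0,
\]
because $(1+b)/2+b^2/16\ge1/25$. Hence $\E|1+zv|^{1/2}\le\E[1+b/2]\le1$.
\end{proof}

\begin{proof}(\textbf{Proof of Lemma~\ref{lem:local}})
\textbf{Step 1: A filter.} Let $B\subseteq\Gamma$ be nonempty and let $U$ be a set of colors. Choose medians $m_y$ of the coordinates over $B$, with $m_{-y}=-m_y$. We claim that there are integers $\tau_b\in[\ell,2\ell]$ and sets $\mathcal Y_b$ of coordinates of color $b$ such that
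\[
G=\prod_{b\in U}G_b,\qquad G_b=1-\sum_{y\in\mathcal Y_b}\chi_{y,m_y+\tau_b},
\]
has the following property. If $G(j)\ne0$, then in all but at most $100\ell^3$ colors of $U$, every coordinate satisfies $|y(j)-m_y|<2\ell+2$.

Independently for each color, choose $\tau_b$ uniformly, and choose a rate uniformly from $\{2^{-1},\ldots,2^{-\ell-1}\}$. Put each coordinate into $\mathcal Y_b$ independently at that rate. Suppose that $j$ violates the bound in color $b$. Let $n(\tau)$ count the coordinates of that color with $y(j)-m_y>\tau$. Since $1\le n(2\ell+1)\le n(\ell)\le2^\ell$, some integer $\tau\in[\ell,2\ell]$ has $n(\tau)\le2n(\tau+1)$.

Take this $\tau$ and a rate in $[1/(4n(\tau)),1/(2n(\tau))]$. With probability at least $1/16$, exactly one of the $n(\tau)$ coordinates is selected, and it is among the $n(\tau+1)$. Then $G_b(j)=0$. So each violating color makes $G(j)$ vanish with probability at least $1/(16(\ell+1)^2)$. A union bound over $j$ proves the claim. The cost of $G$ is at most $W_0=(1+2^\ell)^{\ell^6}$.

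\textbf{Step 2: Part (a).} Split the colors into $\ell$ groups of size $\ell^5$. We prove by induction on $l$ that (a) holds on any $B$ with $|B|<2^l$, using only the first $l$ groups. Here sums and supports are restricted to $B$. The empty set needs no cells. Otherwise, take the filter for $B$ and group $l$, and telescope:
\[
1=G+\sum_b\sum_{y\in\mathcal Y_b}\chi_{y,m_y+\tau_b}\prod_{b'<b}G_{b'}.
\]
By Step 1, $G$ is a cell. Within $B$, the term for $y$ is supported on $B_y=\{j\in B:y(j)>m_y\}$, and $|B_y|\le|B|/2$. Multiply this term by each cell for $B_y$. The total costs satisfy $C_l\le W_0(1+C_{l-1})$, so $C_\ell\le W$.

\textbf{Step 3: Part (b).} A \emph{chart} of length $l$ is a list $(y_k,\beta_k)_{k\le l}$, with coordinates of distinct colors, such that
\[
B=\{j:y_k(j)>\beta_k\text{ for all }k\}
\]
satisfies $1\le|B|\le2^{-l}|\Gamma|$. In particular $l<\ell$. Call $i$ \emph{deep} in the chart if $y_k(i)\ge\beta_k+\ell-l$ for all $k$. By downward induction on $l$, we construct for each deep $i$ a function $\phi_i\ge0$ with $\phi_i(i)\ge1$. Its cost will be at most $(2^\ell W_0)^{\ell-l}$, and its support will be $101\ell^3(\ell-l)$-close to $i$. The empty chart then gives (b).

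Let $\omega=\prod_k\chi_{y_k,\beta_k+\ell-l-1}$. It equals $1$ at $i$ and is supported in $B$. Let $G$ be the filter for $B$ and all colors not used in the chart. Call a point $j$ in the support of $\omega$ an \emph{outlier} if $y(j)\ge m_y+\ell$ for some coordinate $y$ of an unused color. Appending $(y,m_y)$ gives a chart of length $l+1$ in which $j$ is deep. So there are no outliers when $l=\ell-1$, and otherwise the induction supplies $\phi_j$ for each outlier.

If $i$ is an outlier, we are done. If not, set
\[
\phi_i=\omega G+W_0\sum_{j\text{ outlier},\ G(j)\ne0}\phi_j.
\]
On the support of $\omega$, the filter equals $1$ except possibly at outliers, and $|G|\le W_0$. Thus $\phi_i\ge0$ and $\phi_i(i)\ge1$. Since $i$ is not an outlier, Step 1 shows that every $j$ with $G(j)\ne0$ is $101\ell^3$-close to $i$. The bounds on support and cost follow.
\end{proof}

\begin{proof}(\textbf{Proof of Lemma~\ref{lem:thin}})
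\textbf{Step 1: Representatives.} For each covered type, independently draw a path segment from an imitation that covers it, conditioned on realizing it. Call this segment its \emph{representative}.

Consider a sequence of at most $5u$ covered types whose intervals partition $[H]$ and whose end states match, starting at $s_1$. The corresponding spliced policy realizes all of them with probability at least $(p/2)^{5u}$. Given this event, its path has the law of the concatenated representatives, say $\bar x$. By Proposition~\ref{prop:key}(a), the expectation of $\norm{\mu_\theta(\cdot|\bar x)-\mu_{\theta'}(\cdot|\bar x)}$ is at most $4\eta(2/p)^{5u}$. There are $e^{O(u\ell)}$ such sequences. We can therefore fix the representatives so that all concatenations satisfy
\begin{equation}\label{eq:rep}
\norm{\mu_\theta(\cdot|\bar x)-\mu_{\theta'}(\cdot|\bar x)}\le e^{-u}.
\end{equation}

\textbf{Step 2: A typical event.} Put $D_0=\ell^{26}D$ and $\rho=\ell^{-43}$, and let
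\[
\mathcal W_\rho=\{z:\rho\le|z|\le1.02,\ |\arg z|\le\pi/20\}.
\]
The following hold except with negligible probability.
\begin{itemize}
\item[(E1)] All types realized by $x$ are covered, and $R_{g_0}(r_t|s_t,a_t)\ge p$ for all $t$.
\item[(E2)] If $g,g'$ are true tasks with $d_K^2(g,g')>D_0$, then each color has a window $I$ with $d_I^2(g,g')\ge D$.
\item[(E3)] For all $i\in\Gamma$, we have $\max_{z\in\mathcal W_\rho}|Y_i(K,z)|\le e^{2\ell^2}$ and
\[
Y_i(K)\le e^{2\ell^2-2d_K^2(i,g_0)},\qquad\avg_{|z|=2\rho}|Y_i(K,z)|\le e^{\ell^2+52\rho\,d_K^2(i,g_0)}.
\]
\end{itemize}
The failure probability of (E1) is at most $2^\ell p/w_{g_0}+HZp$.

For (E2), fix $x$, a pair, and a color, and reveal the marks from the root downward. Each visited node with $d_I^2(g,g')\ge D$ becomes a window of that color with conditional probability at least $\ell^{-23}$. By~\eqref{eq:count}, a violation requires at least $\ell^{25}$ such trials, all failing. This has probability at most $e^{-\ell^2}$.

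The two displayed bounds in (E3) follow from Lemma~\ref{lem:ratio}(i), (ii), and Markov's inequality. For the remaining one, each point of $\mathcal W_\rho$ is the center of a disc of radius $\rho/100$ inside $\mathcal W$. Since $|Y_i(K,z)|^{1/2}$ is subharmonic, its maximum on $\mathcal W_\rho$ is at most $O(\rho^{-2})$ times its integral over $\mathcal W$. Now use Lemma~\ref{lem:ratio}(iii) and Markov's inequality.

Fix a trajectory and marks satisfying (E1)--(E3). It remains to show that $|F(K)|\le e^{-\ell^2}$.

\textbf{Step 3: Tests in the windows.} Take a window $I$ and true tasks $g,g'$ with $d_I^2(g,g')\ge D$. The corresponding type is covered. Let $\bar d$ be the distance between tasks along its representative. Give the color of $I$ the two coordinates $\pm\bar d(\cdot,g)/(3\sqrt{2u})$. Each color receives at most $2HN^2$ coordinates. By (E2) and~\eqref{eq:par},
\begin{equation}\label{eq:sep}
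\text{true tasks that are $q$-close in some color, with $q<\ell^5$, satisfy }d_K^2\le D_0.
\end{equation}

Let $\hat\imath\in\Gamma$ be the maximum-likelihood task given fresh rewards along this representative. Under task $i$, we have $\Prob(\hat\imath=j)\le e^{-\bar d^2(i,j)}$, by Markov's inequality for the square root of the likelihood ratio. Thus the associated coordinates satisfy $|y(\hat\imath)-y(i)|\le1/3$ except with probability $e^{-u}$. Define $\chi_{y,\beta}(i)$ to be $0$ if $y(i)\le\beta$, to be $1$ if $y(i)\ge\beta+1$, and to be $\Prob(y(\hat\imath)\ge\beta+1/2)$ otherwise. In all cases it is within $e^{-u}$ of that probability.

Let $\E_i$ denote expectation over fresh independent rewards $r'_t\sim R_i(\cdot|s_t,a_t)$ along $x$. We claim that
\begin{equation}\label{eq:mom}
\Big|\sum_{i\in\Gamma}c_i\psi(i)\E_if\Big|\le e^{-u/2}
\end{equation}
whenever $\psi$ has cost at most $W$, $|f|\le1$, and $f$ depends on at most $u$ rewards, all at times in $K$.

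First let $\psi$ be a monomial. Its cutoffs have distinct colors, so their windows are disjoint. Concatenate their representatives, the steps of $x$ used by $f$, and representatives of the action-labeled types that $x$ realizes on the gaps. A single step of $x$ is itself the representative of its action-labeled type. There are at most $2(\ell^6+u)+1\le5u$ pieces.

Apply~\eqref{eq:rep} to the product of $f$ and the indicators of the tests. Given the task, these factors are independent. So the sum in~\eqref{eq:mom} has absolute value at most $(1+2\ell^6)e^{-u}$. Linearity proves the claim.

\textbf{Step 4: Candidate tasks have true partners.} Let $k=u/\ell^2$, an even integer. Call a task \emph{light} if it is a candidate task of weight less than $e^{-k}$. We show that every task $i$ that is not light has a true partner $g$ that is $101\ell^4$-close to it, with $d_K^2(i,g)=O(D_0)$.

A true task is its own partner. For a candidate task, apply~\eqref{eq:mom} to $\phi_i$ and $f=1$. Since $\phi_i\ge0$ and $w_i'>e^{-u/2}$, the support of $\phi_i$ contains a true task $g$. By~\eqref{eq:sep}, all true tasks $g'$ in this support have $d_K^2(g,g')\le D_0$.

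Put $\Delta=d_K(i,g)$, and assume $\Delta^2\ge D_0$, since otherwise we are done. Suppressing $(s_t,a_t)$ and taking $0/0=0$, let
\[
X_t=\frac{R_i(r'_t)-R_g(r'_t)}{R_i(r'_t)+R_g(r'_t)},\qquad T=\sum_{t\in K}(X_t-\E_gX_t).
\]
Then $\E_iT=\sum_{t,r}(R_i-R_g)^2/(R_i+R_g)$ lies in $[2\Delta^2,4\Delta^2]$, and $\sum_t\E_gX_t^2\le4\Delta^2$. The inequality $R_{g'}\le2R_g+2(\sqrt{R_{g'}}-\sqrt{R_g})^2$ gives $\sum_t\E_{g'}X_t^2\le12\Delta^2$. By Cauchy--Schwarz,
\[
|\E_{g'}T|\le\sqrt{2D_0}\Big(2\sum_t(\E_gX_t^2+\E_{g'}X_t^2)\Big)^{1/2}\le8\Delta\sqrt{D_0}.
\]
Since $k\le D_0$, Eq.~\eqref{eq:bern} yields $(\E_{g'}T^k)^{1/k}=O(\Delta\sqrt{D_0})$.

Expand $T^k$ into at most $H^k$ terms, each bounded by $2^k$, and apply~\eqref{eq:mom} with $\phi_i$. All candidate tasks contribute with the same sign, so we may keep only $i$. Jensen's inequality then gives
\[
e^{-k}(2\Delta^2)^k\le W\big(O(\Delta\sqrt{D_0})\big)^k+(2H)^ke^{-u/2}.
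\]
Here $W\le e^k$ and the last term is at most $1$. Taking $k$-th roots proves $\Delta^2=O(D_0)$.

\textbf{Step 5: Removing the far tasks.} Take two tasks that are not light and lie in the support of one cell of Lemma~\ref{lem:local}(a). Since $\ell^5/2>202\ell^4$, their partners are $(202\ell^4+5\ell)$-close in some color. By~\eqref{eq:sep} and Step 4, the two tasks have $d_K^2=O(D_0)$.

Let $\psi$ be the sum of those cells whose support contains a task $i$ that is not light and has $d_K^2(i,g_0)\le D_0$. Both $\psi$ and $1-\psi$ have cost at most $W$. For tasks that are not light,
\[
\psi(i)\ne0\ \Rightarrow\ d_K^2(i,g_0)=O(D_0)\le\ell^{37}u,\qquad
\psi(i)\ne1\ \Rightarrow\ d_K^2(i,g_0)>D_0.
\]
Define $\Phi(z)=\sum_{i\text{ not light}}c_i\psi(i)Y_i(K,z)$. By (E3),
\begin{equation}\label{eq:far}
|F(K)-\Phi(1)|\le e^{2\ell^2}\big(Ne^{-k}+2We^{-2D_0}\big).
\end{equation}

\textbf{Step 6: Continuation to $z=1$.} Let $k'=u/\ell^5$. For $I\subseteq K$,
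\[
\prod_{t\in I}(L_{i,t}-1)=\E_i\prod_{t\in I}\Big(\frac{\mathbf 1\{r'_t=r_t\}}{R_{g_0}(r_t|s_t,a_t)}-1\Big).
\]
By (E1), the product on the right is bounded by $p^{-|I|}$. Apply~\eqref{eq:mom} and subtract the light tasks. Each coefficient of $\Phi$ of degree at most $k'$ then has absolute value at most
\[
(H/p)^{k'}\big(e^{-u/2}+NWe^{-k}\big)\le e^{-k/2}.
\]
By~\eqref{eq:cauchy} and (E3), the higher-degree terms contribute at most $2^{-k'}\cdot2We^{\ell^2+52u/\ell^6}$ on $|z|\le\rho$. Hence $|\Phi|\le e^{-k'/2}$ on this disc. On $\mathcal W_\rho$, we have $|\Phi|\le2We^{2\ell^2}$.

Consider the harmonic function
\[
\nu(z)=\rho^{10}\big(|z|^{-10}-1.02^{-20}|z|^{10}\big)\cos(10\arg z).
\]
It is at most $1$ on the inner arc of $\mathcal W_\rho$ and vanishes on the rest of the boundary. Also $\nu(1)\ge0.3\rho^{10}$. The maximum principle for $\log|\Phi|+k'\nu/2$ gives
\[
\log|\Phi(1)|\le\log(2We^{2\ell^2})-0.15\rho^{10}k'\le2\ell^9-0.3\ell^{15}.
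\]
Together with~\eqref{eq:far}, this proves $|F(K)|\le e^{-\ell^2}$.
\end{proof}

\begin{proof}(\textbf{Proof of Lemma~\ref{lem:debias}})
In the first two steps, fix $i\in\Gamma$ and $0\le\alpha\le\ell^{-5}$.

\textbf{Step 1: A moment bound.} We show that
\begin{equation}\label{eq:second}
\E\big[(\E_KY_i(K)^2)^{1/4}\big]\le1.
\end{equation}
Let $\gamma=1/(2\ell)$, $q\in[2,4]$, and $X\ge0$. Put $v=(1-\alpha)(X-1)$ and $\bar v=\min\{v^2,|v|\}$. Then
\begin{align*}
(\alpha+(1-\alpha)X^q)^{1/q}&\le1+v+O(\alpha^{1/4})\bar v,\\
(1+(1-\gamma)v)^{1/(1-\gamma)}&\ge1+v+\gamma\bar v/4.
\end{align*}
In the first line, the left side has tangent $1+v$ at $X=1$ and second derivative $O(\alpha)$ on $[1/2,2]$. Outside that interval, bound it by $X+\alpha^{1/4}$. In the second line, the left side is convex in $v$, with tangent $1+v$ at zero and second derivative at least $\gamma/2$ on $[-1,1]$. Since $\alpha^{1/4}\le\ell^{-5/4}$, we conclude that
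\begin{equation}\label{eq:power}
(\alpha+(1-\alpha)X^q)^{(1-\gamma)/q}\le1+(1-\gamma)(1-\alpha)(X-1).
\end{equation}

For a node $I$, let $M_I=\E_K[\prod_{t\in K\cap I}L_{i,t}^2\mid I\text{ is visited}]$. Then $M_I=\alpha+(1-\alpha)M_I^-$. Here $M_I^-$ is $L_{i,t}^2$ at a leaf, and is the product of the children's values otherwise.

Say that such a variable \emph{has exponent $s$} if its $s$-th moment, given the history before $I$, is at most $1$. Exponents may be lowered, by Jensen's inequality. At a leaf, $M_I^-$ has exponent $1/2$. A common exponent of the children passes to $M_I^-$ by the tower property. If $M_I^-$ has exponent $s\in[1/4,1/2]$, then~\eqref{eq:power} with $q=1/s$ and $X=(M_I^-)^s$ shows that $M_I$ has exponent $(1-\gamma)s$. Since $(1-\gamma)^\ell\ge1/2$, the root has exponent $1/4$. This is~\eqref{eq:second}.

\textbf{Step 2: A polynomial approximation.} Call a node $I$ \emph{heavy} if $d_I^2(i,g_0)\ge1$, and let $V$ count the visited heavy nodes. Define
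\[
\tilde Y_i(K)=\mathbf 1\{V\le\ell^3\}\sum_{J\subseteq K,\ |J|\le\ell^4}\ \prod_{t\in J}(L_{i,t}-1).
\]
For a fixed trajectory, a downward search decides whether $V\le\ell^3$ by inspecting at most $\ell^3$ marks. The event $J\subseteq K$ depends on at most $\ell|J|$ marks. Thus $\E_K\tilde Y_i(K)$ is a polynomial in $\alpha$ of degree less than $n=\ell^6$.

By~\eqref{eq:cauchy},~\eqref{eq:count}, and Lemma~\ref{lem:ratio}(ii),
\begin{equation}\label{eq:few}
\E\big[|Y_i(K)-\tilde Y_i(K)|\,\mathbf 1\{V\le\ell^3\}\big]\le2^{-\ell^4}e^{52(2\ell^3+1)},
\end{equation}
which is negligible.

If $V>\ell^3$, some level has more than $\ell^2$ visited heavy nodes. Fix the path and a level, and condition on the marks above that level. Each visited heavy node there loses an expected fraction at most $\alpha\ell$ of $d_I^2(i,g_0)$ to windows. So these nodes independently retain at least half of it with probability at least $1/2$. By Hoeffding's inequality and a union bound over levels, the event $\{V>\ell^3,\ d_K^2(i,g_0)<\ell^2/8\}$ has negligible probability. Lemma~\ref{lem:ratio}(i) and Markov's inequality now show that
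\begin{equation}\label{eq:many}
\Prob\big(Y_i(K)\mathbf 1\{V>\ell^3\}>e^{-\ell^2/8}\big)\quad\text{is negligible}.
\end{equation}

\textbf{Step 3: Extrapolation.} Use the rates $\alpha_j=j^2\ell^{-17}$ for $0\le j\le n$. Apply Markov's inequality over $(x,r)$, at level $e^{-10\ell}$, to~\eqref{eq:second},~\eqref{eq:few},~\eqref{eq:many}, and the conclusion of Lemma~\ref{lem:thin}. Take a union bound over all tasks and rates. Outside an event of probability $2^{-\ell}$, we have $\E_KY_i(K)^2\le e^{40\ell}$, and the other three quantities remain negligible given $(x,r)$. For Lemma~\ref{lem:thin} we use only $j\ge1$.

Fix such a trajectory. We apply
\[
\E_K|X|\le\lambda+\sqrt{\E_KX^2\cdot\Prob_K(|X|>\lambda)}
\]
to $Y_i(K)\mathbf 1\{V>\ell^3\}$ and to $F(K)$. It follows that $\E_K|Y_i(K)-\tilde Y_i(K)|$ is negligible at every $\alpha_j$, and that $\E_K|F(K)|$ is negligible for $j\ge1$.

The polynomial $f(\alpha)=\sum_ic_i\E_K\tilde Y_i(K)$ is therefore negligible in absolute value at $\alpha_1,\ldots,\alpha_n$. Lagrange interpolation gives
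\[
f(0)=\sum_{j=1}^n\frac{2(-1)^{j+1}(n!)^2}{(n-j)!\,(n+j)!}\,f(\alpha_j).
\]
Each coefficient has absolute value at most $2$, so $|f(0)|$ is negligible. At $\alpha=0$ we have $K=[H]$, so $|F([H])-f(0)|$ is negligible too. Hence $|F([H])|\le2^{-\ell}$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:round}.}
Let $\theta''$ be $\theta'$ with its kernel $P'$ replaced by $P$. The anchor's likelihood is at most $\mu_\theta/w_{g_0}$. By~\eqref{eq:law},
\[
\norm{Q^\pi_\theta-Q^\pi_{\theta''}}
=2\,\E_{Q^\pi_\theta}\Big(1-\frac{\mu_{\theta'}}{\mu_\theta}\Big)_+
\le2\sum_{g_0}\E\min\{w_{g_0},|F([H])|\}\le4N2^{-\ell}.
\]
In the sum, $F$ and the expectation refer to the anchor $g_0$. We used Lemmas~\ref{lem:thin} and~\ref{lem:debias} when $w_{g_0}\ge2^{-\ell}$, and the bound $w_{g_0}$ otherwise.

It remains to compare the kernels. Take a path all of whose types are covered. For each $t$, some spliced policy reaches its pair $(s_t,a_t)$ at time $t$ with probability at least $(p/2)^2$. By~\eqref{eq:cond},
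\[
\norm{P(\cdot|s_t,a_t)-P'(\cdot|s_t,a_t)}\le16\eta/p^2.
\]
All other paths have total probability at most $2^\ell p+4N2^{-\ell}$ under $Q^\pi_{\theta''}$. Replacing the kernel one step at a time gives
\[
\norm{Q^\pi_{\theta''}-Q^\pi_{\theta'}}\le H\big(16\eta/p^2+2^{\ell+1}p+8N2^{-\ell}\big).
\]
By the choice of $\ell$, the two distances add up to at most $\epsilon/(4H)$. \qed

\section{Conclusion}
We showed that the sample complexity of reward-mixing MDPs is quasi-polynomial, with no assumption on the tasks beyond a common kernel. The common kernel allows pieces of adaptive policies to be imitated and recombined without changing the distribution of the task. Three questions remain open: the correct power of the logarithm, the exact exponent of $SA$ for fixed $N$ as $\epsilon\to0$, and whether a model can be learned in quasi-polynomial time.

\end{document}
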